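\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2cm]{geometry}
\usepackage{hyperref}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ur}{\underline{r}}
\newcommand{\ovr}{\overline{r}}
\newcommand{\tp}{\top}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Gr}{\mathrm{Gr}}
\newcommand{\SO}{\mathrm{SO}}
\newcommand{\norm}[1]{\Vert #1 \Vert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\inlim}{\underline{Lim}}
\DeclareMathOperator*{\outlim}{\overline{Lim}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
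\newtheorem{corollary}{Corollary}[section]

\title{On the oscillation needed to reach the extreme limits\\ of the tangent cone to the determinantal variety}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $1\le \ur<r\le\ovr<\min\{m,n\}$. When $m\times n$ real matrices of rank $r$ converge to a matrix of rank $\ur$, the corresponding tangent cones to the variety of matrices of rank at most $\ovr$ need not converge. Olikier and Absil bounded their inner limit from below and their outer limit from above. They reached both bounds with a sequence whose column and row spaces accumulate at every possible pair of subspaces.
In this paper, we study how much of that oscillation is needed. Reaching the inner bound requires at least $2(\ovr-r)+3$ cluster points, and this number suffices if $m$ and $n$ are large enough. Reaching the outer bound requires a cluster set of positive Hausdorff dimension, and we compute the least such dimension for all $m$ and $n$. Both results extend to the whole chain of tangent cones lying between the two bounds.
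Finally, we construct a polynomial cost function for which the projected gradient method, with unit step size and a suitable initial point, reaches both bounds.
\end{abstract}

\section{Introduction}
Several methods for minimizing a function on the determinantal variety
\[
\R^{m\times n}_{\le\ovr}:=\{Z\in\R^{m\times n}\mid \rk Z\le\ovr\}
\]
take their search directions in the tangent cone to this set \cite{SU15,ZHG16}. Their analysis has to compare the tangent cones at the iterates with the tangent cone at the limit. If the rank drops at the limit, these cones can be so different that a stationarity measure tends to zero although the limit is not stationary \cite{LKB23}.

The basic comparison is due to Olikier and Absil \cite[Theorem~4.1]{OA22}. Write $T_{\le\ell}(Z)$ for the tangent cone to $\R^{m\times n}_{\le\ell}$ at $Z$. Let $1\le\ur<r\le\ovr<\min\{m,n\}$, let $X$ have rank $\ur$, and set
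\[
k:=r-\ur,\qquad s:=\ovr-r,\qquad \cT_d:=T_{\le\ovr-k+d}(X)\quad(0\le d\le 2k).
\]
The middle term of the chain $\cT_0\subseteq\dots\subseteq\cT_{2k}$ is $\cT_k=T_{\le\ovr}(X)$. By their theorem, every sequence $(X_i)_{i\in\N}$ of rank-$r$ matrices converging to $X$ satisfies
\begin{equation}\label{eq:OA}
\cT_0\subseteq\inlim_{i\to\infty}T_{\le\ovr}(X_i)\subseteq\outlim_{i\to\infty}T_{\le\ovr}(X_i)\subseteq\cT_{2k}.
\end{equation}
They show that both bounds are tight by means of a sequence for which $(\im X_i,\im X_i^\tp)$ has the largest possible set of cluster points. This leaves open whether \eqref{eq:OA} can be improved for sequences that oscillate less, or for sequences generated by an algorithm.

Our main result, Theorem~\ref{thm:main}, bounds from below the size of the cluster set needed to move either limit to any level of the chain. The two limits behave very differently. The inner limit is contained in $\cT_{d-1}\ne\R^{m\times n}$ only if the number of cluster points is at least
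\begin{equation}\label{eq:nu}
\nu(d):=\begin{cases}
3+\lfloor 2s/d\rfloor&\text{if }1\le d\le k,\\
\min\{3+\lfloor 2s/d\rfloor,\ 2+\lfloor s/(d-k)\rfloor\}&\text{if }k<d\le2k,
\end{cases}
\end{equation}
and this bound is attained if $\min\{m,n\}\ge\ur+k\nu(d)$. The outer limit contains $\cT_d$ only if the Hausdorff dimension of the cluster set is at least
\begin{equation}\label{eq:delta}
\delta(d):=ab-\max_{\substack{\alpha,\beta\in\{0,\dots,k\}\\ \alpha+\beta=d}}(a-\beta)_+(b-\alpha)_+,\qquad a:=m-\ovr,\quad b:=n-\ovr,
\end{equation}
where $x_+:=\max\{x,0\}$, and this bound is attained for all $m$ and $n$.

Work subsequent to \cite{OA22} includes algorithms that cope with the discontinuity \cite{LKB23,OGA23}, further descriptions of the tangent cone \cite{OMAU25}, and the second-order geometry of the variety \cite{YGY25}. To our knowledge, the size of the cluster set has not been studied. For $s=0$ and complex matrices, the parametrization of the limits of tangent spaces by pairs of subspaces is the known description of the Nash transform \cite[\S1]{EG08}. The problem for the inner limit is a two-sided relative of the problem of finding small rank condensers \cite{FG14}, and one of our constructions uses the subspace designs of \cite{GK16}. The main difficulty is the lower bound \eqref{eq:nu}, because subspaces in general position are not always optimal: the second term in the minimum comes from cluster points that all have the same column space. We prove it by combining a theorem of Lov\'asz \cite{Lov89} with a procedure for shrinking subspaces.

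Section~\ref{sec:prelim} expresses both limits in terms of the cluster set. Section~\ref{sec:linalg} contains the linear algebra on which the proof of Theorem~\ref{thm:main}, in Section~\ref{sec:main}, rests. Section~\ref{sec:compl} draws two corollaries. Section~\ref{sec:gradient} shows that both bounds in \eqref{eq:OA} can be reached by a gradient method applied to a polynomial, for a particular step size and initial point.

\section{Preliminaries}\label{sec:prelim}
In this section, we fix the notation and reduce the two limits in \eqref{eq:OA} to an intersection and a union of explicit cones.

\subsection{Matrices, subspaces and tangent cones}
We write $[N]:=\{1,\dots,N\}$. The norm $\norm{\cdot}$ is the Frobenius norm, $\sigma_k(\cdot)$ is the $k$th largest singular value, and $\dim_{\mathrm H}$ is the Hausdorff dimension. The manifold $\R^{m\times n}_\ell$ of rank-$\ell$ matrices and its closure $\R^{m\times n}_{\le\ell}$ have codimension $(m-\ell)(n-\ell)$. The orthogonal projections onto a subspace $A$ and onto its orthogonal complement are $\Pi_A$ and $\Pi_A^\perp$. The Grassmann manifold $\Gr(k,p)$ of $k$-dimensional subspaces of $\R^p$ is endowed with the distance $\norm{\Pi_A-\Pi_{A'}}$. The orthogonal group acts transitively on it, and the orbit maps have smooth local sections.

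The inner and outer limits of a sequence of sets $\mathcal S_i\subseteq\R^{m\times n}$ consist of all $\eta$ such that, respectively, $\lim_{i}\dist(\eta,\mathcal S_i)=0$ and $\liminf_i\dist(\eta,\mathcal S_i)=0$ \cite[Chapter~4]{RW98}. By \cite[Theorem~3.2]{SU15}, if $\rk Z\le\ell$, then
\begin{equation}\label{eq:cone}
T_{\le\ell}(Z)=\{\eta\in\R^{m\times n}\mid\rk(\Pi^\perp_{\im Z}\,\eta\,\Pi^\perp_{\im Z^\tp})\le\ell-\rk Z\}.
\end{equation}

We keep the notation of the introduction and set
\[
p:=m-\ur=k+s+a,\qquad q:=n-\ur=k+s+b.
\]
After orthogonal changes of coordinates, $X=\diag(\Sigma,0_{p\times q})$ with $\Sigma\in\R^{\ur\times\ur}$ diagonal and invertible. If $\eta_\perp$ denotes the lower right $p\times q$ block of $\eta\in\R^{m\times n}$, then
\begin{equation}\label{eq:Td}
\cT_d=\{\eta\in\R^{m\times n}\mid\rk\eta_\perp\le s+d\}.
\end{equation}

\subsection{The cluster set of a sequence}
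We call a sequence $(X_i)_{i\in\N}$ \emph{admissible} if it lies in $\R^{m\times n}_r$ and converges to $X$. Since $\Pi_{\im X_i}X_i=X_i$, every cluster point of $(\im X_i)_{i\in\N}$ contains $\im X$, and likewise for the row spaces. Thus, the cluster points of $((\im X_i,\im X_i^\tp))_{i\in\N}$ have the form $(\R^{\ur}\times A,\R^{\ur}\times B)$ with
\[
(A,B)\in\cG:=\Gr(k,p)\times\Gr(k,q).
\]
These pairs $(A,B)$ form a nonempty compact set $K\subseteq\cG$, the \emph{cluster set} of the sequence. Define
\[
C(A,B):=\{M\in\R^{p\times q}\mid\rk(\Pi_A^\perp M\Pi_B^\perp)\le s\}.
\]
The following description is essentially contained in the proofs of \cite[\S4]{OA22}.

\begin{proposition}\label{prop:cluster}
Every nonempty compact subset of $\cG$ is the cluster set of an admissible sequence. If $(X_i)_{i\in\N}$ is admissible and has cluster set $K$, then
\[
\inlim_{i\to\infty}T_{\le\ovr}(X_i)=\Big\{\eta\ \Big|\ \eta_\perp\in\bigcap_{(A,B)\in K}C(A,B)\Big\},\qquad
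\outlim_{i\to\infty}T_{\le\ovr}(X_i)=\Big\{\eta\ \Big|\ \eta_\perp\in\bigcup_{(A,B)\in K}C(A,B)\Big\}.
\]
\end{proposition}

\begin{proof}
Given $K$, let $((A_i,B_i))_{i\in\N}$ enumerate a countable dense subset of $K$, each element being repeated infinitely often. Choose $Y_i\to0$ in $\R^{p\times q}$ with $\im Y_i=A_i$ and $\im Y_i^\tp=B_i$. Then $X_i:=\diag(\Sigma,Y_i)$ defines an admissible sequence with cluster set $K$.

Now let $(X_i)_{i\in\N}$ be admissible, and consider a subsequence along which the column and row spaces tend to $\R^{\ur}\times A$ and $\R^{\ur}\times B$. Along it, there are orthogonal matrices $U_i\to I_m$ and $V_i\to I_n$ that map these two spaces onto $\im X_i$ and $\im X_i^\tp$. By \eqref{eq:cone},
\[
T_{\le\ovr}(X_i)=U_i\{\eta\mid\eta_\perp\in C(A,B)\}V_i^\tp,
\]
so $\dist(\eta,T_{\le\ovr}(X_i))\to\dist(\eta_\perp,C(A,B))$ for every $\eta$. By compactness, the cluster points of the whole sequence $(\dist(\eta,T_{\le\ovr}(X_i)))_{i\in\N}$, which is bounded, are exactly the numbers $\dist(\eta_\perp,C(A,B))$ with $(A,B)\in K$. Both formulas follow because $C(A,B)$ is closed.
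\end{proof}

Since $a,b\ge1$, the space $A$ consists of all $x\in\R^p$ such that $C(A,B)+xy^\tp\subseteq C(A,B)$ for every $y\in\R^q$, and $B$ is recovered in the same way. Hence the points of $K$ correspond bijectively to the subsequential limits of the tangent cones.

\section{On sums and intersections of linear subspaces}\label{sec:linalg}
In this section, $\kappa$ and $N$ are positive integers. Given subspaces $A_1,\dots,A_N$ and $S\subseteq[N]$, we write $A_S:=\sum_{l\in S}A_l$, with $A_\emptyset=\{0\}$, and $S^c:=[N]\setminus S$.

The first result shrinks the subspaces so that, for all $g$ at once, the sums of $g$ of them have a small common part.

\begin{proposition}\label{prop:shrink}
Let $A_1,\dots,A_N\in\Gr(\kappa,p)$, let $\alpha_1,\dots,\alpha_N\in\{0,\dots,\kappa\}$, and let $\alpha:=\sum_l\alpha_l$. There exist subspaces $A_l'\subseteq A_l$ with $\dim A_l'=\alpha_l$ such that, for every $g\in[N]$,
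\[
\dim\bigcap_{|S|=g}A_S'\le(g-1)\kappa+\big(\alpha-(N-1)\kappa\big)_+.
\]
\end{proposition}

\begin{proof}
For subspaces $D_1,\dots,D_N$ of dimension at most $\kappa$, define
\[
P_g:=\bigcap_{|S|=g}D_S,\qquad x_g:=\big(\dim P_g-(g-1)\kappa\big)_+,\qquad x:=\sum_{g=1}^Nx_g.
\]
We first show that $x\le\kappa$. The sets $[g]$ and $[g-1]\cup\{N\}$ both have $g$ elements, so
\[
P_g\subseteq D_{[g]}\cap(D_{[g-1]}+D_N)=D_{[g-1]}+(D_{[g]}\cap D_N).
\]
As $\dim D_{[g-1]}\le(g-1)\kappa$, this gives $x_g\le\dim(D_{[g]}\cap D_N)-\dim(D_{[g-1]}\cap D_N)$. Summing over $g$ yields $x\le\dim D_N\le\kappa$.

Replacing a nonzero $D_l$ by one of its hyperplanes increases no $x_g$. We claim that, if $x>0$, then for every $l$ with $D_l\ne\{0\}$ the hyperplane can be chosen so that $x$ decreases. Take $g$ with $x_g>0$ and $S\subseteq[N]\setminus\{l\}$ with $|S|=g-1$. Since $\dim P_g>\dim D_S$, some linear form $\xi$ vanishes on $D_S$ but not on $P_g$. Since $P_g\subseteq D_S+D_l$, the form $\xi$ does not vanish on $D_l$. Replace $D_l$ by its hyperplane $D_l\cap\ker\xi$. The new $P_g$ lies in the intersection of the old one with $\ker\xi$, which proves the claim.

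Start from $D_l=A_l$ and make $\kappa-\alpha_l$ such replacements for each $l$. After these $N\kappa-\alpha$ steps, $x\le(\kappa-(N\kappa-\alpha))_+$, and each $x_g$ obeys the same bound.
\end{proof}

We need the following theorem of Lov\'asz \cite{Lov89}, a consequence of the matroid intersection theorem. \emph{Let $E$ and $F$ be real vector spaces of dimension $\rho$, and let $\mathcal W$ be a linear space of bilinear forms on $E\times F$ that is spanned by forms of rank one. If $\mathcal W$ contains no nondegenerate form, then there are subspaces $P\subseteq E$ and $Q\subseteq F$ with $\dim P+\dim Q>\rho$ such that every form in $\mathcal W$ vanishes on $P\times Q$.}

The next result is the key step toward the lower bound \eqref{eq:nu}.

\begin{proposition}\label{prop:pairing}
Let $e\in\{0,\dots,\kappa\}$, $d:=\kappa+e$, and let $\rho\le\min\{p,q\}$ be an integer such that
\begin{equation}\label{eq:conditions}
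Nd\le2\rho,\qquad Ne+\kappa\le\rho.
\end{equation}
For all $A_1,\dots,A_N\in\Gr(\kappa,p)$ and $B_1,\dots,B_N\in\Gr(\kappa,q)$, there exist $U\in\R^{p\times\rho}_\rho$, $V\in\R^{q\times\rho}_\rho$ and subspaces $E_l,F_l\subseteq\R^\rho$ such that, for every $l\in[N]$,
\[
UE_l\subseteq A_l,\qquad VF_l\subseteq B_l,\qquad E_l\perp F_l,\qquad\dim E_l+\dim F_l=d.
\]
\end{proposition}

\begin{proof}
Let $h:=\lfloor N/2\rfloor$ and
\[
(\alpha_l,\beta_l):=\begin{cases}
(e,\kappa)&\text{if }l\le h,\\
(\lfloor d/2\rfloor,\lceil d/2\rceil)&\text{if $N$ is odd and }l=h+1,\\
(\kappa,e)&\text{if }l>N-h.
\end{cases}
\]
All these numbers lie between $e$ and $\kappa$. The sums $\alpha:=\sum_l\alpha_l=\lfloor Nd/2\rfloor$ and $\beta:=\sum_l\beta_l=\lceil Nd/2\rceil$ are at most $\rho$. Proposition~\ref{prop:shrink} provides $A_l'\subseteq A_l$ of dimension $\alpha_l$ and $B_l'\subseteq B_l$ of dimension $\beta_l$. Choose $\rho$-dimensional subspaces $E\supseteq A'_{[N]}$ of $\R^p$ and $F\supseteq B'_{[N]}$ of $\R^q$.

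Let $\mathcal W$ be spanned by the forms $(x,y)\mapsto\xi(x)\zeta(y)$ on $E\times F$ such that, for some $S\subseteq[N]$, the linear form $\xi$ vanishes on $A_S'$ and the linear form $\zeta$ vanishes on $B'_{S^c}$. Every form in $\mathcal W$ vanishes on every $A_l'\times B_l'$. We claim that $\mathcal W$ contains a nondegenerate form. Otherwise, Lov\'asz's theorem gives $P\subseteq E$ and $Q\subseteq F$, necessarily nonzero, with $\dim P+\dim Q>\rho$ and
\begin{equation}\label{eq:cover}
P\subseteq A_S'\quad\text{or}\quad Q\subseteq B'_{S^c}\qquad\text{for every }S\subseteq[N].
\end{equation}
Taking $S=[N]$ shows that $P\subseteq A'_{[N]}$. Let $g\ge1$ be the least integer such that $P\subseteq A'_{[g]}$. By \eqref{eq:cover} with $S=[g-1]$,
\begin{equation}\label{eq:pivot}
\dim P\le\alpha_1+\dots+\alpha_g,\qquad\dim Q\le\beta_g+\dots+\beta_N.
\end{equation}
We show that $\dim P+\dim Q\le\rho$ in each of the three possible cases.

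If $N$ is odd and $g=h+1$, then \eqref{eq:pivot} gives $\dim P+\dim Q\le2he+d=Ne+\kappa\le\rho$.

If $g\le h$, then \eqref{eq:pivot} reads $\dim P\le ge$ and $\dim Q\le\beta-(g-1)\kappa$. For every $S\subseteq[N]$ with $|S|=g$,
\[
\dim B'_{S^c}\le\beta-ge\le\rho-\dim P<\dim Q,
\]
so $P\subseteq A_S'$ by \eqref{eq:cover}. The bound of Proposition~\ref{prop:shrink} therefore applies to $P$. Since $\alpha+\beta=Nd$, we obtain
\[
\dim P+\dim Q\le\beta+\big(\alpha-(N-1)\kappa\big)_+=\max\{\beta,Ne+\kappa\}\le\rho.
\]

If $g>N-h$, let $g':=N-g+1\le h$. Then \eqref{eq:pivot} reads $\dim Q\le g'e$ and $\dim P\le\alpha-(g'-1)\kappa$. The preceding argument, with the two sides exchanged, shows that $Q\subseteq B'_S$ whenever $|S|=g'$, and that $\dim P+\dim Q\le\max\{\alpha,Ne+\kappa\}\le\rho$.

This contradiction proves the claim. Let $\omega\in\mathcal W$ be nondegenerate, and let the columns of $U$ and $V$ be bases of $E$ and $F$ such that $\omega(Ux,Vy)=x^\tp y$. The preimages $E_l$ of $A_l'$ under $U$ and $F_l$ of $B_l'$ under $V$ have the required properties.
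\end{proof}

The last result of this section will provide the optimal cluster sets for the outer limit.

\begin{proposition}\label{prop:schubert}
Let $\alpha\in\{0,\dots,k\}$ and $t\in\{0,\dots,p-k\}$. There is a compact submanifold $\mathcal A\subseteq\Gr(k,p)$ of dimension $\alpha(p-k-t)$ such that every subspace $E\subseteq\R^p$ with $\dim E\le t+\alpha$ satisfies $\dim\Pi_A^\perp E\le t$ for some $A\in\mathcal A$.
\end{proposition}

\begin{proof}
Fix subspaces $A_0\subseteq H$ of dimensions $k-\alpha$ and $p-t$. The set $\mathcal A:=\{A\in\Gr(k,p)\mid A_0\subseteq A\subseteq H\}$ is a copy of $\Gr(\alpha,p-t-k+\alpha)$. By enlarging $E$, we may assume that $\dim E=t+\alpha$. Then $E\cap H$ contains a subspace $E'$ of dimension $\alpha$, and every $A\in\mathcal A$ containing $A_0+E'$ is suitable.
\end{proof}

\section{Main result}\label{sec:main}
In this section, we prove the bounds \eqref{eq:nu} and \eqref{eq:delta} and study their sharpness. By \eqref{eq:Td}, the assumption $s+d\le\min\{p,q\}$ in the first part only says that $\cT_{d-1}\ne\R^{m\times n}$.

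\begin{theorem}\label{thm:main}
Let $d\in\{1,\dots,2k\}$.
\begin{enumerate}
\item Assume that $s+d\le\min\{p,q\}$. The cluster set of every admissible sequence such that
\begin{equation}\label{eq:inner}
\inlim_{i\to\infty}T_{\le\ovr}(X_i)\subseteq\cT_{d-1}
\end{equation}
has at least $\nu(d)$ points. If $\min\{p,q\}\ge k\nu(d)$, then some admissible sequence satisfying \eqref{eq:inner} has a cluster set of exactly $\nu(d)$ points. If $\min\{p,q\}\ge s+3k$, then some such sequence has a cluster set of at most $\lceil\theta\nu(d)\rceil$ points, where
\[
\theta:=1+\frac{k-1}{\min\{p,q\}-s-3k+1}.
\]
\item The cluster set $K$ of every admissible sequence such that
\begin{equation}\label{eq:outer}
\outlim_{i\to\infty}T_{\le\ovr}(X_i)\supseteq\cT_d
\end{equation}
satisfies $\dim_{\mathrm H}K\ge\delta(d)$. Some admissible sequence satisfying \eqref{eq:outer} has as cluster set a compact submanifold of $\cG$ of dimension $\delta(d)$.
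\end{enumerate}
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:main}}
By Proposition~\ref{prop:cluster} and \eqref{eq:Td}, condition \eqref{eq:inner} means that $\bigcap_{(A,B)\in K}C(A,B)$ contains no matrix of rank at least $s+d$. Condition \eqref{eq:outer} means that $\bigcup_{(A,B)\in K}C(A,B)$ contains $\R^{p\times q}_{\le s+d}$. As every nonempty compact subset of $\cG$ is a cluster set, the theorem follows from the four propositions listed in Table~\ref{tab:proof}. In all of them, $d\in\{1,\dots,2k\}$.

\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|}
\hline
&Inner limit&Outer limit\\
\hline
Lower bound on the size of $K$&Proposition~\ref{prop:innerlower}&Proposition~\ref{prop:outerlower}\\
\hline
Construction of $K$&Proposition~\ref{prop:innerupper}&Proposition~\ref{prop:outerupper}\\
\hline
\end{tabular}
\caption{The four steps of the proof of Theorem~\ref{thm:main}.}
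\label{tab:proof}
\end{table}

\begin{proposition}\label{prop:innerlower}
If $s+d\le\min\{p,q\}$ and $1\le N<\nu(d)$, then $\bigcap_{l=1}^NC(A_l,B_l)$ contains a matrix of rank $s+d$ for all $(A_1,B_1),\dots,(A_N,B_N)\in\cG$.
\end{proposition}

\begin{proof}
Let $\rho:=s+d$, $\kappa:=\min\{k,d\}$ and $e:=d-\kappa\in\{0,\dots,\kappa\}$. We check \eqref{eq:conditions}. The inequality $N\le2+2s/d$ gives $Nd\le2\rho$. If $d\le k$, then $Ne+\kappa=d\le\rho$. If $d>k$, then $N\le1+s/e$, so $Ne+\kappa\le s+e+\kappa=\rho$.

Apply Proposition~\ref{prop:pairing} to arbitrary $\kappa$-dimensional subspaces of the $A_l$ and the $B_l$. The matrix $M:=UV^\tp$ has rank $\rho$ and, for every $l$,
\[
M=U\Pi_{E_l}V^\tp+U\Pi_{F_l}V^\tp+U\Pi^\perp_{E_l+F_l}V^\tp.
\]
The columns of the first term lie in $A_l$, the rows of the second lie in $B_l$, and the third has rank $\rho-d=s$. Hence $M\in C(A_l,B_l)$.
\end{proof}

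\begin{proposition}\label{prop:innerupper}
Assume either that $\min\{p,q\}\ge k\nu(d)$ and $\lambda:=1$, or that $\min\{p,q\}\ge s+3k$ and $\lambda:=\theta$. Let $N:=\lceil\lambda\nu(d)\rceil$. There exist $(A_1,B_1),\dots,(A_N,B_N)\in\cG$ such that every matrix in $\bigcap_{l=1}^NC(A_l,B_l)$ has rank less than $s+d$.
\end{proposition}

\begin{proof}
We first construct $B_1,\dots,B_N\in\Gr(k,q)$ such that
\begin{equation}\label{eq:design}
\sum_{l=1}^N\dim(F\cap B_l)\le\lambda\dim F\qquad\text{for every subspace $F$ with }\dim F\le s+2k.
\end{equation}
Under the first assumption, it suffices to take subspaces whose sum is direct. Under the second, we use the Wronskian argument of Guruswami and Kopparty \cite{GK16}; see also \cite[\S2.4]{FG14}. Identify $\R^q$ with the polynomials in $t$ of degree less than $q$, and let $B_l$ consist of the multiples of $(t-l)^{q-k}$. Let $u:=\dim F\ge1$. The Wronskian of a basis of $F$ is a nonzero polynomial, which depends on the basis only through a constant factor. A basis with distinct degrees shows that its degree is at most $u(q-u)$. A basis extending one of $F\cap B_l$ shows that it vanishes at $l$ to order at least $(q-k-u+1)\dim(F\cap B_l)$. Thus, the sum in \eqref{eq:design} is at most $u(q-u)/(q-k-u+1)\le\theta u$.

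Suppose that $\nu(d)=3+\lfloor2s/d\rfloor$. Choose $A_1,\dots,A_N$ satisfying the analogue of \eqref{eq:design} in $\R^p$. Assume that a matrix $M$ of the intersection has rank $s+d'$ with $d'\ge d$. For every $l$,
\[
s\ge\rk(\Pi_{A_l}^\perp M\Pi_{B_l}^\perp)\ge s+d'-\dim(\im M\cap A_l)-\dim(\im M^\tp\cap B_l).
\]
In particular $d'\le2k$, and summing over $l$ gives $Nd'\le2\lambda(s+d')$. Hence $N\le\lambda(2+2s/d)<\lambda\nu(d)$, a contradiction.

Otherwise, $d>k$ and $\nu(d)=2+\lfloor s/(d-k)\rfloor$. Choose all $A_l$ equal to one subspace $A$. Assume that a matrix $M$ of the intersection has rank at least $s+d$. The row space $F$ of $\Pi_A^\perp M$ has dimension $s+e$ with $e\ge d-k$. Since $\dim\Pi_{B_l}^\perp F\le s$, we have $e\le\dim(F\cap B_l)\le k$ for every $l$. By \eqref{eq:design}, $Ne\le\lambda(s+e)$. Hence $N\le\lambda(1+s/(d-k))<\lambda\nu(d)$, again a contradiction.
\end{proof}

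\begin{proposition}\label{prop:outerlower}
If $K\subseteq\cG$ and $\bigcup_{(A,B)\in K}C(A,B)\supseteq\R^{p\times q}_{\le s+d}$, then $\dim_{\mathrm H}K\ge\delta(d)$.
\end{proposition}

\begin{proof}
Let $A_0$ and $B_0$ be spanned by the first $k$ coordinate vectors. Then $C_0:=C(A_0,B_0)$ consists of the matrices whose lower right $(s+a)\times(s+b)$ block has rank at most $s$. Let $\rho:=\min\{s+d,p,q\}$ and $\mathcal M:=\R^{p\times q}_\rho$. We claim that the semialgebraic set $C_0\cap\mathcal M$ has codimension at least $\delta(d)$ in $\mathcal M$.

If $\rho<s+d$, then $\mathcal M$ is open and the codimension is at least $ab\ge\delta(d)$. Let therefore $\rho=s+d$. The map $(L,R)\mapsto LR^\tp$ is a surjective submersion from $\R^{p\times\rho}_\rho\times\R^{q\times\rho}_\rho$ onto $\mathcal M$, so it suffices to bound the codimension of the preimage of $C_0$. This preimage is defined by $\rk(L_2R_2^\tp)\le s$, where $L_2$ and $R_2$ are $L$ and $R$ without their first $k$ rows. Split it into pieces according to the value of
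\[
\rk L_2=\rho-\alpha=s+\beta,\qquad\alpha\in\{0,\dots,k\},\quad\beta:=d-\alpha.
\]
On a nonempty piece, $\beta\le a$ because $L_2$ has $s+a$ rows. Moreover, $\beta\le k$ because $L_2R_2^\tp$ is obtained by deleting $k$ columns from $L_2R^\tp$, which has rank $s+\beta$. The condition on $\rk L_2$ has codimension $\alpha(a-\beta)$.

If $\beta<0$, then $d<\alpha\le k$. The pair $(d,0)$ is then allowed in \eqref{eq:delta}, and
\[
\alpha(a-\beta)\ge da\ge ab-a(b-d)_+\ge\delta(d).
\]
If $\beta\ge0$, fix $L$ and let the rows of $H\in\R^{(s+\beta)\times\rho}$ be a basis of the row space of $L_2$. The linear map $R\mapsto HR_2^\tp$ is onto $\R^{(s+\beta)\times(s+b)}$, so the remaining condition $\rk(HR_2^\tp)\le s$ has codimension at least $\beta b$. The piece thus has codimension at least
\[
\alpha(a-\beta)+\beta b=ab-(a-\beta)(b-\alpha)\ge\delta(d).
\]
This proves the claim.

Cover $\cG$ by finitely many open sets $\Omega$ on which there are smooth orthogonal matrix functions $U,V$ with $U(A,B)A_0=A$ and $V(A,B)B_0=B$. By assumption, $\mathcal M$ is the union of the images of the sets $(K\cap\Omega)\times(C_0\cap\mathcal M)$ under the locally Lipschitz maps $((A,B),M)\mapsto U(A,B)MV(A,B)^\tp$. The set $C_0\cap\mathcal M$ is a finite union of smooth manifolds of dimension at most $\dim\mathcal M-\delta(d)$. Taking a product with a smooth manifold adds at most its dimension to the Hausdorff dimension. Hence $\dim\mathcal M\le\dim_{\mathrm H}K+\dim\mathcal M-\delta(d)$.
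\end{proof}

\begin{proposition}\label{prop:outerupper}
There is a compact submanifold $K\subseteq\cG$ of dimension $\delta(d)$ such that $\bigcup_{(A,B)\in K}C(A,B)\supseteq\R^{p\times q}_{\le s+d}$.
\end{proposition}

\begin{proof}
Let $(\alpha,\beta)$ attain the maximum in \eqref{eq:delta}, and suppose first that $\beta\le a$ and $\alpha\le b$. Proposition~\ref{prop:schubert} with parameters $(\alpha,s+\beta)$ gives $\mathcal A\subseteq\Gr(k,p)$ of dimension $\alpha(a-\beta)$. Applied in $\R^q$ with parameters $(\beta,s)$, it gives $\mathcal B\subseteq\Gr(k,q)$ of dimension $\beta b$. The product $K:=\mathcal A\times\mathcal B$ has dimension $\delta(d)$. If $\rk M\le s+d$, then $\rk(\Pi_A^\perp M)\le s+\beta$ for some $A\in\mathcal A$, and then $\rk(\Pi_A^\perp M\Pi_B^\perp)\le s$ for some $B\in\mathcal B$.

If $\beta>a$, then $\delta(d)=ab$ and $a<k$. Fix any $A\in\Gr(k,p)$, so that $\rk(\Pi_A^\perp M)\le s+a$ for every $M$. Proposition~\ref{prop:schubert} in $\R^q$ with parameters $(a,s)$ gives $\mathcal B$ of dimension $ab$, and $K:=\{A\}\times\mathcal B$ is suitable. The case $\alpha>b$ follows by transposition.
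\end{proof}

\section{Complementary results}\label{sec:compl}
In this section, we apply Theorem~\ref{thm:main} to the ends and to the middle of the chain $\cT_0\subseteq\dots\subseteq\cT_{2k}$. The first corollary also shows that, for $d=1$, the size condition under which $\nu(d)$ is attained is necessary up to a factor smaller than $2$.

\begin{corollary}
If the inner limit in \eqref{eq:OA} equals $\cT_0$, then the cluster set has at least $2s+3$ points. This number is attained if $\min\{p,q\}\ge(2s+3)k$ and is not attained if $\min\{p,q\}<(s+2)k$. The least Hausdorff dimension of a cluster set for which the outer limit equals $\cT_{2k}$ is
\[
ab-(a-k)_+(b-k)_+\ge1.
\]
\end{corollary}

\begin{proof}
All claims but the non-attainment follow from \eqref{eq:OA} and Theorem~\ref{thm:main} with $d=1$ and $d=2k$. Suppose, say, that $p<(s+2)k$, and consider $2s+3$ pairs $(A_l,B_l)\in\cG$. The sum $A_1+\dots+A_{s+2}$ is not direct, so there are linearly dependent nonzero vectors $x_l\in A_l$, $l\in[s+2]$. Choose nonzero vectors $y_l\in B_l$ for the other $s+1$ indices. Some matrix of rank $s+1$ has all these $x_l$ in its column space and all these $y_l$ in its row space. It belongs to every $C(A_l,B_l)$, so the inner limit is larger than $\cT_0$.
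\end{proof}

By \cite[Theorem~4.1]{OA22}, inner and outer semicontinuity at $X$ fail along some admissible sequence. In fact, both fail along all of them.

\begin{corollary}
Every admissible sequence satisfies
\[
T_{\le\ovr}(X)\not\subseteq\inlim_{i\to\infty}T_{\le\ovr}(X_i),\qquad\outlim_{i\to\infty}T_{\le\ovr}(X_i)\not\subseteq T_{\le\ovr}(X).
\]
\end{corollary}

\begin{proof}
Take a subsequence whose cluster set is a single point. By Proposition~\ref{prop:cluster}, its inner and outer limits coincide, and this common limit lies between the two limits of the whole sequence. It does not contain $\cT_k$ because $\delta(k)>0$. It is not contained in $\cT_k$ because $\nu(k+1)\ge2$ and $s+k+1\le\min\{p,q\}$.
\end{proof}

\section{Connection with gradient methods}\label{sec:gradient}
In view of Theorem~\ref{thm:main}, one could hope to improve \eqref{eq:OA} for the iterates of a gradient method by showing that their cluster set is small when the cost function is polynomial. In this section, we show that this is impossible without further assumptions. The example relies on a particular step size and initial point, and we make no claim about generic ones; see \cite{BBMS26} for the directional convergence of generic gradient descent.

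Let $P_{\le\ell}$ be the metric projection onto $\R^{m\times n}_{\le\ell}$. We consider the projected gradient method and the Riemannian gradient method on $\R^{m\times n}_r$, both with unit step size:
\begin{align}
X_{i+1}&=P_{\le\ovr}\big(X_i-\nabla f(X_i)\big),\label{eq:PGD}\\
X_{i+1}&=P_{\le r}\big(X_i-\Pi_{T_{\le r}(X_i)}\nabla f(X_i)\big).\label{eq:RGD}
\end{align}

\begin{theorem}\label{thm:gradient}
There is a polynomial $f:\R^{m\times n}\to\R$, with $f(X)=0$, $f\ge\frac12\norm{\cdot-X}^2$ and $\nabla^2f(X)$ equal to the identity, that has the following property. Every neighborhood of $X$ contains a point $X_0$ from which \eqref{eq:PGD} generates a unique sequence, and this sequence is admissible and satisfies
\[
\inlim_{i\to\infty}T_{\le\ovr}(X_i)=\cT_0,\qquad\outlim_{i\to\infty}T_{\le\ovr}(X_i)=\cT_{2k}.
\]
If $\ur\ge2$, the same statement holds for \eqref{eq:RGD}.
\end{theorem}

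The idea is to let two entries of the iterate select, at each step, a positive definite matrix that multiplies its lower right block. That rotations are products of positive definite matrices is classical \cite{Bal68}; we need the following version.

\begin{lemma}\label{lem:generators}
There exist $J\ge3$ pairs $(G_j,H_j)\in\R^{p\times p}\times\R^{q\times q}$ of symmetric positive definite matrices, with $G_j=I_p$ or $H_j=I_q$ for each $j$, whose finite products include a dense subset of $\SO(p)\times\SO(q)$.
\end{lemma}

\begin{proof}
Take noncommuting positive definite $2\times2$ matrices $D$ and $D'$, and let $D_t:=(1-t)I_2+tD'$ for $t\in[0,1]$. In the polar decomposition $DD_t=R_tW_t$, the rotation $R_t$ depends continuously on $t$. We have $R_0=I_2$, and $R_1\ne I_2$ since $DD'$ is not symmetric. For some $t$, the angle of $R_t=DD_tW_t^{-1}$ is therefore an irrational multiple of $\pi$. Let these three positive definite factors act on each coordinate plane of $\R^p$ and of $\R^q$, and as the identity elsewhere. The products that lie in $\SO(p)\times\SO(q)$ form a semigroup. Its closure contains all rotations of coordinate planes, hence the whole group.
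\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gradient}]
The sequence of \cite[Lemma~4.3]{OA22} has cluster set $\cG$ and reaches both bounds in \eqref{eq:OA}. By Proposition~\ref{prop:cluster}, it suffices to generate an admissible sequence with cluster set $\cG$.

\emph{The cost function.} Choose unit vectors $w_1,\dots,w_J\in\R^2$, no two of which are parallel or orthogonal. For $z\in\R^2$, set
\[
\pi(z):=\prod_{j}w_j^\tp z,\quad\pi_j(z):=\prod_{l\ne j}w_l^\tp z,\quad G(z):=\sum_j\pi_j(z)^2G_j,\quad H(z):=\sum_j\pi_j(z)^2H_j.
\]
The matrices $G(z)$ and $H(z)$ are positive definite if $z\ne0$. For $Z\in\R^{m\times n}$, let $z$ consist of the first two entries of the first row of $Z-X$, let $Y:=Z_\perp$, and define
\[
f(Z):=\frac12\norm{Z-X}^2+\frac12\pi(z)^2+\frac{\norm z^{2J+2}}{2J+2}+\frac12\ip{Y}{G(z)YH(z)}.
\]
The last three terms are nonnegative and homogeneous of degree greater than $2$ in $Z-X$. Thus $f(X)=0$, $f\ge\frac12\norm{\cdot-X}^2$, and $\nabla^2f(X)$ is the identity.

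Let $Z(z,Y)$ be the matrix with coordinates $z$ and $Y$ whose other entries are those of $X$. It is block upper triangular and has rank $\ur+\rk Y$ if $z$ is small. At $Z=Z(z,Y)$, we have $Z-\nabla f(Z)=Z(z^+,-G(z)YH(z))$, where
\[
z^+:=-\pi(z)\nabla\pi(z)-\norm z^{2J}z-\tfrac12\nabla_z\ip{Y}{G(z)YH(z)}.
\]
By Euler's identity for homogeneous functions, $-z^\tp z^+\ge\norm z^{2J+2}$. Hence $z^+\ne0$ if $z\ne0$.

\emph{One step.} For a small $\varepsilon>0$, let $\tau_j(z):=w_j^\tp z/\norm z^2$ and
\begin{align*}
\cR&:=\{(z,Y)\in\R^2\times\R^{p\times q}_k\mid0<\norm z\le\varepsilon,\ \norm Y\le1,\ \norm z\norm Y\le\sigma_k(Y)\},\\
\cR_j&:=\{(z,Y)\in\cR\mid|\tau_j(z)|\le1\}.
\end{align*}
The constants implicit below are uniform on $\cR_j$ for all small $\varepsilon$. On $\cR_j$, the ratio $|\pi_j(z)|/\norm z^{J-1}$ lies between two positive constants, and $\pi_l(z)=O(\norm z^J)$ for $l\ne j$. Since $\nabla\pi=\sum_l\pi_lw_l$ and the last term of $z^+$ is $O(\norm z^{4J-5})$ with $4J-5\ge2J+1$,
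\begin{equation}\label{eq:z}
z^+=-\tau_j(z)\norm z^2\pi_j(z)^2w_j+O(\norm z^{2J+1})=O(\norm z^{2J}).
\end{equation}
Moreover, $G(z)YH(z)=\pi_j(z)^4\big(G_jYH_j+O(\norm z^2\norm Y)\big)$. We claim that one step maps $Z(z,Y)$ to $Z(z^+,Y^+)$, where $Y^+$ has rank $k$, depends continuously on $(z,Y)\in\cR_j$, and satisfies
\begin{equation}\label{eq:Y}
Y^+=-\pi_j(z)^4\big(G_jYH_j+O(\norm z\sigma_k(Y))\big).
\end{equation}
For \eqref{eq:PGD}, the matrix $Z-\nabla f(Z)$ has rank $r\le\ovr$, so $Y^+=-G(z)YH(z)$ and the claim holds.

For \eqref{eq:RGD} with $\ur\ge2$, the matrices are block diagonal, and the singular values of the upper block exceed those of the new lower block. Hence $Y^+$ is obtained by projecting $-G(z)YH(z)$ onto the tangent space to $\R^{p\times q}_k$ at $Y$ and truncating the result to rank $k$. The matrix $G_jYH_j$ has rank $k$ and lies in that tangent space, because it equals $G_jY$ or $YH_j$. The projection therefore does not increase the error term, and the truncation at most doubles it. Since $\sigma_k(Y)=O(\sigma_k(G_jYH_j))$, the $k$th singular value is separated from the next one for small $\varepsilon$, so the truncation is unique and continuous. This proves the claim.

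By \eqref{eq:Y}, $\norm{Y^+}=O(\norm z^{4J-4})$ and $\norm{Y^+}/\sigma_k(Y^+)=O(1/\norm z)$. With \eqref{eq:z}, this shows that, for small $\varepsilon$, the map $\Phi:(z,Y)\mapsto(z^+,Y^+)$ sends each $\cR_j$ continuously into $\cR$, and that $\norm{z^+}\le\norm z/2$.

\emph{The initial point.} We use the standard nested-interval argument of symbolic dynamics. Call a continuous path in $\cR_j$, defined on a compact interval, a \emph{crossing} of $\cR_j$ if $\tau_j$ equals $1$ at one endpoint and $-1$ at the other. Let $l\in[J]$. Since $w_l^\tp w_j\ne0$, \eqref{eq:z} shows that $w_l^\tp z^+$ has opposite signs at the two endpoints of a crossing. There, its modulus is at least a positive constant times $\norm z^{2J}$, hence larger than $\norm{z^+}^2$ for small $\varepsilon$. By the intermediate value theorem, the image of the crossing under $\Phi$, restricted to a suitable subinterval, is a crossing of $\cR_l$.

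Let $(j_i)_{i\in\N}$ be a sequence in $[J]$ in which every finite word occurs infinitely often. An arc of the circle $\norm z=\varepsilon$, with $Y:=\varepsilon\diag(I_k,0)$ fixed, is a crossing of $\cR_{j_0}$. Repeating the preceding step produces nested compact intervals. A point of their intersection yields an orbit $((z_i,Y_i))_{i\in\N}$ of $\Phi$ with $(z_i,Y_i)\in\cR_{j_i}$ for every $i$. Then $z_i\to0$ and $Y_i\to0$, so $X_i:=Z(z_i,Y_i)$ defines an admissible sequence, and $\norm{X_0-X}=O(\varepsilon)$.

\emph{The cluster set.} Let $(A_i,B_i):=(\im Y_i,\im Y_i^\tp)$. The first $\ur$ rows of $X_i$ tend to those of $X$, and the other rows form $[0\ \ Y_i]$. The cluster set $K$ is therefore the set of cluster points of $((A_i,B_i))_{i\in\N}$. Matrices $M,M'$ of rank $k$ satisfy $\norm{\Pi^\perp_{\im M'}\Pi_{\im M}}\le\norm{M-M'}/\sigma_k(M)$. Thus, by \eqref{eq:Y}, the distance from $(A_{i+1},B_{i+1})$ to $(G_{j_i}A_i,H_{j_i}B_i)$ tends to zero.

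Let $\gamma>0$. By Lemma~\ref{lem:generators}, a word whose product lies in $\SO(p)\times\SO(q)$ can be extended to one whose product lies in this group and is as close as desired to any prescribed element. Hence there is a word $(u_1,\dots,u_L)$ whose partial products $(G_{u_t}\cdots G_{u_1},H_{u_t}\cdots H_{u_1})$ include a $\gamma$-dense subset of the group. Along a subsequence of the times at which this word begins, $(A_i,B_i)$ tends to some $(A,B)$. By continuity, $K$ contains the images of $(A,B)$ under all the partial products. As the group acts transitively on $\cG$, every point of $\cG$ lies within $O(\gamma)$ of $K$. Since $\gamma$ is arbitrary and $K$ is closed, $K=\cG$.
\end{proof}

\end{document}
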